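# The price of reusing the sample in nearest neighbor regression after dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadre and Dong proved consistency and a rate of convergence for $k$-nearest neighbor regression on a linear reduction of the predictor, when the reduction is estimated on a separate sample. We determine what happens without this splitting, in fixed dimension, for a square integrable response and an arbitrary consistent estimate of the reduction. Among sequences with $k\to\infty$ and $k/n\to0$, consistency is guaranteed if and only if $\liminf k/\ln n>0$. For a bounded predictor, a Lipschitz link and $\ln n\le k\le n^{1-\alpha}$ with $\alpha>0$, the variance term $1/k$ must be replaced by $(\ln\ln\ln n)/k$, and this worst-case order is exact. The extra factor disappears under a moment of order larger than two. The counterexamples have a density, and use specially built estimates of the reduction that have the right rank and converge at any prescribed speed. The upper bounds are distribution-free, provided that all observations coinciding with the query after reduction are averaged.

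## 1. Introduction

Let $Y$ be a real response and $X$ an $\mathbb R^p$-valued predictor. Dimension reduction for the mean looks for a matrix $\Lambda$ of small rank $d$ such that
$$\mathbb E[Y|X]=\mathbb E[Y|\Lambda X].$$
Given an estimate $\hat\Lambda$, one may run the $k$-nearest neighbor (NN) method on the pairs $(\hat\Lambda X_i,Y_i)$. Cadre and Dong [5] proved that the resulting estimate $\hat r$ is consistent whenever $\mathbb EY^2<\infty$, $k\to\infty$, $k/n\to0$ and $\hat\Lambda\to\Lambda$ in probability. When $X$ and $\mathbb E[Y^2|\Lambda X]$ are bounded, the link is Lipschitz and $d\ge3$, they also obtained
$$\mathbb E\big(\hat r(\hat\Lambda X)-\mathbb E[Y|X]\big)^2\le \frac Ck+C\Big(\frac kn\Big)^{2/d}+C\,\mathbb E\|\hat\Lambda-\Lambda\|^2+\mathbb P(\operatorname{rank}\hat\Lambda>d).\tag{1.1}$$
Both results require $\hat\Lambda$ to come from an independent sample. The method they implement uses the same sample twice, and they describe independence as a technical convenience [5, Section 4.2].

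The earlier theory does not decide whether it is one. Stone's lemma [14], which limits the influence of each observation, concerns a fixed metric. Devroye, Györfi and Lugosi [6, Chapter 26] treat classification with a matrix computed from the predictors, but they control its distortion, which excludes a singular limit. Biau et al. [2] study one particular data-dependent, affine invariant distance. Klock et al. [11] bound the effect of the projection error for Hölder links and unbounded predictors. Recently, Györfi et al. [9] showed that unbounded responses can destroy consistency in a fixed metric space in which NN classification is universally consistent.

In the present paper, we show that both results of [5] are false without independence, and we find their sharp replacements. Section 2 gives the positive results: consistency holds when $k$ is at least of order $\ln n$ (Theorem 2.1), and (1.1) then holds with $1/k$ replaced by $(\ln\ln\ln n)/k$ (Theorem 2.2). Section 3 shows that neither statement can be improved (Theorems 3.1 and 3.2), and that inconsistency can occur even in a linear model with Gaussian predictor.

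The triple logarithm has the following origin. A tiny change in $\hat\Lambda$ can select any one of polynomially many systems of neighborhoods. This is enough to choose the worst partition into intervals of a random walk whose length $M$ is a power of $\ln n$. The square variation of such a walk has order $M\ln\ln M$ (Taylor [15], Lewko and Lewko [12]). For the matching upper bound, we extend this order to disjoint balls in any fixed dimension, uniformly over all linear images of the data. The proofs occupy the last three sections.

## 2. Regression estimation with a single sample

### 2.1. The estimator

The dimension $p\ge2$ is fixed, and $\|\cdot\|$ is the Euclidean norm of a vector or a matrix. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with $n\ge16$, and let $\mu$ be the law of $X$.

**Basic assumption.** $\mathbb EY^2<\infty$, and $m(x)=\mathbb E[Y|X=x]$ equals $r(\Lambda x)$ for a Borel function $r$ and a $p\times p$ matrix $\Lambda$ of rank $d$.

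Let $k=k(n)\le n$. For a $p\times p$ matrix $A$ and $x\in\mathbb R^p$, let $R_A(x)$ be the $k$-th smallest of the numbers $\|A(X_i-x)\|$. If $R_A(x)>0$, let $N_A(x)$ be the set of indices of the $k$ smallest ones, with ties broken by index. If $R_A(x)=0$, let $N_A(x)=\{i:AX_i=Ax\}$. For $z\in\mathbb R^n$, put
$$T_Az(x)=\frac1{|N_A(x)|}\sum_{i\in N_A(x)}z_i .$$
The matrix $\hat\Lambda$ may be any measurable function of the $n$ observations. The estimate and its loss are
$$\hat r(\hat\Lambda x)=T_{\hat\Lambda}(Y_1,\dots,Y_n)(x),\qquad L_n=\int\big(\hat r(\hat\Lambda x)-m(x)\big)^2\mu(dx).$$

Our treatment of ties differs from that of [5] only when $R_A(x)=0$. The difference is void if $X$ has a density and $\hat\Lambda\ne0$. Remark 5.1 shows why it is needed in the presence of atoms.

### 2.2. Behavior of $\hat r$

**Theorem 2.1.** *If $\liminf k/\ln n>0$, $k/n\to0$ and $\hat\Lambda\to\Lambda$ in probability, then $\mathbb EL_n\to0$.*

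For the rate of convergence, we write $\ell_n=\max(1,\ln\ln\ln n)$.

**Theorem 2.2.** *Assume that $X$ is bounded, $r$ is Lipschitz, $d\ge2$ and $k\ge c_0\ln n$ with $c_0>0$. Then*
$$\mathbb EL_n\le C\,\frac{\ell_n}k+C\Big(\frac kn\Big)^{2/d}+C\,\mathbb E\|\hat\Lambda-\Lambda\|^2,$$
*where $C$ depends only on $p$, $c_0$ and on bounds for $\|X\|$, $\|\Lambda\|$, $\mathbb EY^2$ and the Lipschitz constant. If moreover $\mathbb E|Y|^q<\infty$ for some $q>2$ and $k\le n^{1-\alpha}$ for some $\alpha>0$, then $\ell_n$ may be replaced by $1$, with $C$ also depending on $q$, $\alpha$ and $\mathbb E|Y|^q$.*

The rank of $\hat\Lambda$ plays no role. With $k$ of order $(n^2\ell_n^d)^{1/(d+2)}$, the first two terms have order $(\ell_n/n)^{2/(d+2)}$.

## 3. Lower bounds

In this section, $1\le d<p$, the matrix $\Lambda$ is the projection onto the first $d$ coordinates, and $(\delta_n)$ is an arbitrary positive sequence. We call $\hat\Lambda$ *accurate* if, for every sample,
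$$\operatorname{rank}\hat\Lambda=d\quad\text{and}\quad\|\hat\Lambda-\Lambda\|\le\delta_n.$$

### 3.1. Sharpness of the upper bounds

**Theorem 3.1.** *Assume that $k\to\infty$ and $\liminf k/\ln n=0$. There exist a bounded $X$ with a density, a noiseless response $Y=r(\Lambda X)$ with $\mathbb EY^2<\infty$, and an accurate $\hat\Lambda$ depending only on $X_1,\dots,X_n$, such that $L_n\to\infty$ in probability along a subsequence.*

Fix a Lipschitz function $r_0$ that equals $\|z\|^2$ on $\Lambda[2,3]^p$ and vanishes when the first coordinate of $z$ is at most $1$. Let $\mathcal P$ be the set of laws for which $X$ has a density and
$$\|X\|\le3\sqrt p,\qquad \mathbb E[Y|X]=r_0(\Lambda X),\qquad \mathbb E[Y^2|\Lambda X]\le81d^2.$$
For $d\ge3$, these laws satisfy all the distributional assumptions of (1.1).

**Theorem 3.2.** *Assume that $\ln n\le k\le n^{1-\alpha}$ for some $\alpha>0$ and all large $n$.*

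*(a) There is a numerical constant $c>0$ such that, for every large $n$, some law in $\mathcal P$ and some accurate $\hat\Lambda$ satisfy $\mathbb EL_n\ge c\,\ell_n/k$.*

*(b) For every positive sequence $\eta_n\to0$, there are a single law in $\mathcal P$ and an accurate $\hat\Lambda$ such that $\mathbb EL_n\ge\eta_n\ell_n/k$ for infinitely many $n$.*

Take $k=\lceil n^{2/(d+2)}\rceil$, $\delta_n=1/n$ and $\eta_n=\ell_n^{-1/2}$ in (b). The risk is then not $O(n^{-2/(d+2)})$. Hence (1.1) fails at the value of $k$ recommended in [5], even if its constant may depend on the law.

### 3.2. A Gaussian example

An irregular design is not needed for inconsistency.

**Proposition 3.3.** *Let $X$ be standard Gaussian, let $d=1$, and assume that $\liminf k/\sqrt{\ln n}=0$. There are a symmetric noise $\varepsilon$ of variance $1$, independent of $X$, and a rank one estimate with $\|\hat\Lambda-\Lambda\|\le n^{-1/2}$, such that $\limsup\mathbb EL_n=\infty$ in the model $Y=X^{(1)}+\varepsilon$.*

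The estimates $\hat\Lambda$ in these results are built for the purpose. They show that accuracy of $\hat\Lambda$ cannot replace independence. We do not claim that a specific method, such as sliced inverse regression, behaves this badly.

## 4. Proof of Theorems 2.1 and 2.2

We assume $k\ge c_0\ln n$. Until Section 4.4, constants $C$ depend only on $p$ and $c_0$. The norm of $L^2(\mu)$ is denoted by $\|\cdot\|_\mu$.

### 4.1. Preliminaries

The sets $\{x:\|Ax-y\|<\rho\}$ and $\{x:\|Ax-y\|\le\rho\}$, for all $A$, $y$ and $\rho\ge0$, form a class $\mathcal E$ of VC dimension $V\le C$. The relative deviation inequality [4, Theorem 5.1] states that the empirical measure $\mu_n$ satisfies
$$\mathbb P\big(\exists E\in\mathcal E:\ \mu(E)-\mu_n(E)>t\sqrt{\mu(E)}\big)\le4(2n+1)^Ve^{-nt^2/4}.$$
Apply it to the sample with $X_i$ removed. For a suitable $C$, the event
$$G=\big\{n\mu(E)\le2\,|\{j:X_j\in E\}|+C\ln n\ \text{ for all }E\in\mathcal E\big\}$$
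then satisfies $\mathbb P(G^c|X_i,Y_i)\le n^{-2}$ for every $i$. Since $|T_Az|^2\le\sum z_i^2$, we get, for $z_i=f(X_i,Y_i)$,
$$\mathbb E\,\mathbf 1_{G^c}\sup_A\|T_Az\|_\mu^2\le \mathbb Ef(X,Y)^2/n.\tag{4.1}$$

Let $B_A(x)$ be the closed ball with center $Ax$ and radius $R_A(x)$. The next lemma combines Stone's cone argument with Matérn's thinning of a Poisson process.

**Lemma 4.1.** *On $G$, for every $A$ and every Borel $\varphi\ge0$,*
$$\int\frac{\varphi(x)}{|N_A(x)|}\,\mu(dx)\le\frac Cn\sup\sum_j\varphi(x_j),$$
*where the supremum is over the finite families $(x_j)$ whose balls $B_A(x_j)$ are pairwise disjoint.*

*Proof.* The set $\{R_A=0\}$ is a finite union of fibers of $A$. On such a fiber $F$, the number $|N_A|$ is constant and at least $k$, and $\mu(F)\le C|N_A|/n$ by definition of $G$. Distinct fibers have disjoint balls, so this part of the integral satisfies the bound.

Now fix $x$ with $\rho=R_A(x)>0$, and let
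$$H(x)=\{x':R_A(x')\ge\rho,\ B_A(x')\cap B_A(x)\neq\emptyset\}.$$
We claim that $\mu(H(x))\le C_1k/n$ for a constant $C_1$. Put $u(x')=A(x'-x)$. For $x'\in H(x)$ we have $R_A(x')\ge\max(\rho,\|u(x')\|-\rho)$. Moreover, the set
$$O(x')=\{x'':\|u(x'')-u(x')\|<R_A(x')\}$$
contains fewer than $k$ observations, so its mass is at most $Ck/n$.

Cover $\{\|u\|\le4\rho\}$ by $C$ pieces of diameter less than $\rho$. If a piece contains $u(x')$ with $x'\in H(x)$, its preimage lies in $O(x')$. Next, cover $\mathbb R^p$ by $C$ cones in each of which any two nonzero vectors have cosine at least $7/8$. If $x'\in H(x)$, if $u'=u(x')$ and $u''$ lie in the same cone, and if $4\rho<\|u''\|\le\|u'\|$, then
$$\|u'-u''\|\le\|u'\|-\|u''\|/2<R_A(x').$$
Letting $\|u'\|$ increase to its supremum, we see that each cone contributes at most $Ck/n$. This proves the claim.

Take a Poisson process on $\{R_A>0\}$ with intensity $\lambda\mu$, where $\lambda=n/(C_1k)$. Keep a point $x$ if no other point of the process lies in $H(x)$. The kept points have disjoint balls. By Mecke's formula, the expected sum of $\varphi$ over them is
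$$\lambda\int_{R_A>0}\varphi(x)e^{-\lambda\mu(H(x))}\mu(dx)\ge\frac\lambda e\int_{R_A>0}\varphi\,d\mu.$$
Since $|N_A|=k$ on $\{R_A>0\}$, the lemma follows. ∎

Taking $\varphi(x)=\sum_{i\in N_A(x)}z_i^2$ and using Jensen's inequality, we obtain on $G$, for all $A$ and $z$,
$$\|T_Az\|_\mu^2\le\int T_A(z_1^2,\dots,z_n^2)\,d\mu\le\frac Cn\sum_{i=1}^nz_i^2.\tag{4.2}$$

### 4.2. Square variation over disjoint balls

Here the $X_i$ are fixed, as are real numbers $a_i$ with $\sum a_i^2=1$. Let $\sigma_i$ be independent symmetric signs. For $S\subset\{1,\dots,n\}$, put
$$\nu(S)=\sum_{i\in S}a_i^2,\qquad W(S)=\sum_{i\in S}\sigma_ia_i.$$
Let $\mathcal S$ be the class of all sets
$$\{i:\|AX_i-y\|<\rho\}\cup\{i\le i_0:\|AX_i-y\|\le\rho\}.$$
It contains every $N_A(x)$ and has VC dimension at most $C$. A *packing* is a finite family of such sets defined by one matrix $A$ and pairwise disjoint closed balls $\bar B(y,\rho)$. Its members are pairwise disjoint.

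We use two known results.

* Dudley [7]: for $I\subset\{1,\dots,n\}$ and $\theta>0$, the class $\{S\cap I:S\in\mathcal S\}$ contains a $\theta$-net for the distance $\nu(S\triangle S')$ with at most $(2+\nu(I)/\theta)^C$ elements.
* Miller, Teng, Thurston and Vavasis [13]: given $s$ disjoint closed balls in $\mathbb R^p$, some sphere meets at most $Cs^{1-1/p}$ of them and leaves at most $\frac{p+1}{p+2}s$ of the others on each side.

**Lemma 4.2.** *For $M\ge1$ and $\eta>0$, the packings with $M$ members can be divided into at most $(2+1/(M\eta))^{CM}$ classes, so that two packings in the same class satisfy $\max_j\nu(S_j\triangle S'_j)\le\eta$ after reordering.*

*Proof.* We encode a packing by recursive separation, as is done for separable graphs in [3]. First enlarge its balls slightly, so that they have positive radii and remain disjoint.

A node of the recursion consists of $s\ge1$ members of the packing and a set $I$ of indices. The decoder knows $s$ and $I$. At the root, $s=M$ and $I=\{1,\dots,n\}$. For each pair $(s,I)$, fix in advance a net as above with $\theta=\eta/s$.

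At a node, choose a separating sphere for its $s$ balls. Let $D\in\mathcal S$ be the set of indices $i$ for which $AX_i$ lies in the closed ball bounded by this sphere. Record:

* the numbers of balls inside, outside and meeting the sphere;
* a net element $D'$ approximating $D\cap I$;
* a net element approximating $S_j\cap I$, for each $S_j$ whose ball meets the sphere.

The members inside the sphere form a child with index set $D'$, and those outside form a child with index set $I\setminus D'$. Children with no members are discarded.

Along a branch, $s$ decreases at least by the factor $\frac{p+1}{p+2}$ at each step. Passing to the child containing $S_j$ increases $\nu(S_j\setminus I)$ by at most $\eta/s$. Hence each $S_j$ is recorded once, with error at most $\sum\eta/s\le(p+2)\eta$, the sum being over its branch.

Put $u=2+1/(M\eta)$. Since $2+s+s\nu(I)/\eta\le3s^2u\,(1+M\nu(I)/s)$, a node requires at most
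$$Cs^{1-1/p}(\ln u+\ln s)+CMs^{-1/p}\nu(I)$$
bits. The sum of $s^{-1/p}(1+\ln s)$ along any branch is at most $C$. Sharing the first term among the $s$ members of the node, we find that its total over all nodes is at most $CM\ln u$. The nodes whose index set contains a given $i$ lie on one branch, so the total of the second term is at most $CM\sum a_i^2=CM$.

There are thus at most $u^{CM}$ codes, and packings with the same code are within $2(p+2)\eta$ of each other. It remains to rescale $\eta$. ∎

**Lemma 4.3.** *Let $\mathcal V$ be the maximum of $\sum_jW(S_j)^2$ over the packings whose members all satisfy $\nu(S_j)>1/\ln n$. Then $\mathbb E_\sigma\mathcal V\le C\ell_n$.*

*Proof.* For integers $h\ge0$ and $1\le M\le2^{h+1}$, put $w=M2^{-h}$. Let $Z_{h,M}$ be the maximum of $(\sum_jW(S_j)^2)^{1/2}$ over the packings with $M$ members, all satisfying $\nu(S_j)\le2^{-h}$. Then
$$Z_{h,M}=\sup_{g\in\mathcal G}\sum_i\sigma_ia_ig(i),$$
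where $\mathcal G$ consists of the functions $\sum_jc_j\mathbf 1_{S_j}$ built on these packings with $\|c\|\le1$. This class contains $0$ and has radius at most $2^{-h/2}$ in $L^2(\nu)$.

Given two packings, an index belongs to at most two of the sets $S_j\triangle S_j'$. Therefore
$$\Big\|\sum c_j\mathbf 1_{S_j}-\sum c'_j\mathbf 1_{S'_j}\Big\|_{L^2(\nu)}\le2^{-h/2}\|c-c'\|+\big(2\max_j\nu(S_j\triangle S'_j)\big)^{1/2}.$$
For $0<\tau\le1$, use a $\tau/2$-net for $c$ and Lemma 4.2 with $\eta=\tau^22^{-h}/8$. The metric entropy of $\mathcal G$ at radius $\tau2^{-h/2}$ is then at most $CM\ln(8/(\tau w))$. By the tail form of Dudley's entropy bound [16, Theorem 8.1.6], with probability at least $1-2e^{-t}$,
$$Z_{h,M}^2\le Cw\ln(8/w)+C2^{-h}t.$$
Replace $t$ by $t+h+M$ and take a union bound. With probability at least $1-2e^{-t}$, for all $h$ and $M$,
$$Z_{h,M}^2\le Cw\ln(8/w)+C2^{-h}(t+h).\tag{4.3}$$

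Consider a packing in the definition of $\mathcal V$. Let $M_h$ be the number of its members with $2^{-h-1}<\nu(S_j)\le2^{-h}$, and let $w_h=M_h2^{-h}$. Then $\sum w_h\le2$, and at most $K=1+\lfloor\log_2\ln n\rfloor$ values of $h$ occur. The function $w\ln(8/w)$ is concave and increasing on $[0,2]$, so
$$\sum_hw_h\ln(8/w_h)\le2\ln(4K).$$
Summing (4.3) gives $\mathcal V\le C\ell_n+Ct$ with probability at least $1-2e^{-t}$. Integration in $t$ concludes the proof. ∎

### 4.3. The variance term

Let $\varepsilon_i=Y_i-m(X_i)$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

**Lemma 4.4.** *We have $\mathbb E\sup_A\|T_A\varepsilon\|_\mu^2\le C\ell_n\,\mathbb E\varepsilon_1^2/k$. For $q>2$, we also have*
$$\mathbb E\sup_A\|T_A\varepsilon\|_\mu^2\le\frac Ck\Big(1+\ell_n(\ln n)(k/n)^{1-2/q}\Big)\big(\mathbb E|\varepsilon_1|^q\big)^{2/q}.$$

*Proof.* By (4.1), we may work on $G$, which depends only on the $X_i$. Given the $X_i$, the $\varepsilon_i$ are independent and centered. By symmetrization, we may replace $\varepsilon_i$ by $\sigma_i\varepsilon_i$ at the cost of a factor $4$.

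Fix the sample, with $\varepsilon\ne0$, and put $a_i=\varepsilon_i/\|\varepsilon\|$. We must bound the supremum over $A$ of
$$\|\varepsilon\|^2\int\frac{W(N_A(x))^2}{|N_A(x)|^2}\,\mu(dx)=\|\varepsilon\|^2(P_A+Q_A),$$
where $P_A$ is the integral over $\{x:\nu(N_A(x))>1/\ln n\}$ and $Q_A$ is the rest.

*The term $P_A$.* Let $s_*$ be the least cardinality of a set $S$ with $|S|\ge k$ and $\nu(S)>1/\ln n$. Lemmas 4.1 and 4.3 give
$$\mathbb E_\sigma\sup_AP_A\le\frac{C\,\mathbb E_\sigma\mathcal V}{ns_*}\le\frac{C\ell_n}{ns_*}.\tag{4.4}$$

*The term $Q_A$.* This is a nonnegative quadratic form in $\sigma$. By (4.2), its trace is at most $C/(nk)$. By (4.2) and the inequality $(\sum_Sa_iz_i)^2\le\nu(S)\sum_Sz_i^2$, its largest eigenvalue $\lambda_{\max}$ is at most $C/(nk\ln n)$. The tail bound for quadratic forms [10] yields
$$\mathbb P_\sigma\big(Q_A>2\operatorname{tr}Q_A+3\lambda_{\max}t\big)\le e^{-t}.\tag{4.5}$$

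We now discretize $A$ for the pseudo-distance $\mu\{N_A\ne N_{A'}\}$. Suppose that $K\ge2$ matrices are at mutual distances larger than $n^{-2}$. With positive probability, $J=\lceil2n^2\ln K\rceil$ independent points of law $\mu$ distinguish all pairs of them. The sets $N_A$ at these points are determined by the signs of at most $Jn^2$ linear forms in $A^TA$, and there are at most $(CJn^2)^{p^2}$ sign vectors. Thus $K\le(Cn^4\ln K)^{p^2}$, and so $K\le n^C$.

Consequently there is an $n^{-2}$-net of at most $n^C$ matrices. The integrand of $Q_A$ is a function of $N_A(x)$ with values in $[0,1]$, so passing to the net costs at most $n^{-2}$. A union bound in (4.5) gives
$$\mathbb E_\sigma\sup_AQ_A\le C/(nk).\tag{4.6}$$

The first assertion follows from (4.4), (4.6) and $s_*\ge k$. For the second, Hölder's inequality gives $\|\varepsilon\|^2/\ln n\le s_*^{1-2/q}(\sum|\varepsilon_i|^q)^{2/q}$. Hence
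$$\mathbb E\frac{\|\varepsilon\|^2}{s_*}\le(\ln n)\Big(\frac nk\Big)^{2/q}\big(\mathbb E|\varepsilon_1|^q\big)^{2/q},$$
and we apply (4.4) and (4.6) again. ∎

### 4.4. End of the proofs

**Proof of Theorem 2.1.** Fix $\eta>0$. Choose a bounded Lipschitz function $g$ such that $f(x)=m(x)-g(\Lambda x)$ satisfies $\|f\|_\mu\le\eta$. Write
$$Y_i=\varepsilon_i+f(X_i)+g(\Lambda X_i).$$
The contribution of the $\varepsilon_i$ to the risk tends to $0$ by Lemma 4.4. That of $f$ is at most $C\eta^2$ by (4.1) and (4.2).

For the last term, fix $b>0$ and put $g_i=g(\Lambda X_i)$ and $\chi_i=\mathbf 1\{\|X_i\|>b\}$. Since $R_A\le\|A\|R_{\rm Id}$, we have, for $\|x\|\le b$,
$$|T_{\hat\Lambda}(g_1,\dots,g_n)(x)-g(\Lambda x)|\le\operatorname{Lip}(g)\big(\|\hat\Lambda\|R_{\rm Id}(x)+2b\|\hat\Lambda-\Lambda\|\big)+2\|g\|_\infty T_{\hat\Lambda}\chi(x).$$
The left side is bounded, and $R_{\rm Id}(X)\to0$ in probability because $k/n\to0$ [8, Lemma 6.1]. Also, $\mathbb E\|T_{\hat\Lambda}\chi\|_\mu^2\le C\,\mathbb P(\|X\|>b)$ by (4.1) and (4.2). Therefore
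$$\limsup\mathbb EL_n\le C\eta^2+C\|g\|_\infty^2\,\mathbb P(\|X\|>b).$$
Let $b\to\infty$, then $\eta\to0$. ∎

**Proof of Theorem 2.2.** Suppose that $\|X\|\le b$. For $\|x\|\le b$ and $i\in N_A(x)$,
$$\|\Lambda(X_i-x)\|\le R_A(x)+2b\|A-\Lambda\|\le R_\Lambda(x)+4b\|A-\Lambda\|.$$
Hence
$$\mathbb EL_n\le2\,\mathbb E\sup_A\|T_A\varepsilon\|_\mu^2+C\,\mathbb E\|R_\Lambda\|_\mu^2+C\,\mathbb E\|\hat\Lambda-\Lambda\|^2.$$
The bound on the middle term is classical [1, Chapter 2], and also follows from Lemma 4.1. Indeed, disjoint balls $B_\Lambda(x_j)$ with $\|x_j\|\le b$ satisfy $\sum R_\Lambda(x_j)^d\le(3b\|\Lambda\|)^d$, by comparison of volumes in the range of $\Lambda$. Thus $\int R_\Lambda^d\,d\mu\le Ck/n$ on $G$. Since $d\ge2$ and $\mathbb P(G^c)\le n^{-2}$, we get $\mathbb E\|R_\Lambda\|_\mu^2\le C(k/n)^{2/d}$. Both assertions now follow from Lemma 4.4. ∎

## 5. Proof of Theorems 3.1 and 3.2

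### 5.1. Preliminaries

Let $e_1,\dots,e_p$ be the canonical basis, and put
$$\Lambda_\theta x=\Lambda x-\theta x^{(p)}e_1.$$
This matrix has rank $d$, and $\|\Lambda_\theta-\Lambda\|=|\theta|$.

The law of $X$ is built in stages $j=1,2,\dots$, attached to increasing sample sizes $n_j$. A stage has finitely many *sites* $(y,v)\in\frac12\mathbb Z\times\{-1,0,1\}$, of total mass at most $2^{-j-1}$, and finitely many integer *shifts* $y_0$. Choose $\gamma_j>0$ so small that
$$\gamma_j(1+|y|+|y_0|)\le\min(\delta_{n_j},2^{-j}/100)$$
for all its sites and shifts. The mass of the site $(y,v)$ is spread uniformly on the axis-parallel cube of diameter $\gamma_j/100$ centered at $(2^{-j}+\gamma_jy)e_1+ve_p$. The mass not used by the stages is uniform on $[2,3]^p$. Thus $X$ has a density and $\|X\|\le3\sqrt p$. Unless otherwise specified, $Y=r_0(\Lambda X)$, which vanishes on all sites.

For $n=n_j$, the estimate will be $\hat\Lambda=\Lambda_{\gamma_jy_0}$, with a shift $y_0$ chosen from the data. For other values of $n$, we take $\hat\Lambda=\Lambda$. This estimate is accurate.

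Under the shift $y_0$, call $y-vy_0$ the *position* of the site $(y,v)$. The image of its cube lies within $\gamma_j/100$ of $(2^{-j}+\gamma_j(y-vy_0))e_1$. The images of the other stages and of $[2,3]^p$ are farther from the image of stage $j$ than its diameter. Since positions lie in $\frac12\mathbb Z$, a query in stage $j$ takes its neighbors first from the sites of that stage, in order of increasing distance between positions.

### 5.2. Proof of Theorem 3.1

Choose $n=n_j$ large, with $k/\ln n\le4^{-j}$. Stage $j$ consists of:

* a site $(0,0)$ of mass $2k/n$, on which $Y=(2^{-j}n/k)^{1/2}$;
* sites $(l,1)$ for $1\le l\le\sqrt n$, each of mass $(\ln n)/(4n)$.

The shifts are $0,1,\dots,\lfloor\sqrt n\rfloor$. The total mass is at most $2^{-j-1}$ if $n_j$ is large enough. The sites have disjoint images under $\Lambda$, so $Y$ is a function of $\Lambda X$. Stage $j$ contributes $2^{1-j}$ to $\mathbb EY^2$, which is therefore finite.

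The number of sites $(l,1)$ containing no observation has mean equivalent to $n^{1/4}$. Its variance is at most its mean, because the events that two sites are empty are negatively correlated. So, with probability tending to $1$ as $j\to\infty$, some site $(l,1)$ is empty. Since $k\to\infty$, the site $(0,0)$ also contains at least $k$ observations with probability tending to $1$.

Take as shift the first $l$ for which $(l,1)$ is empty, or $0$ if there is none. On the above events, every query in the site $(l,1)$ has all its neighbors in $(0,0)$. Hence
$$L_n\ge\frac{\ln n}{4n}\cdot\frac{2^{-j}n}k\ge2^{j-2}.\qquad∎$$

### 5.3. Proof of Theorem 3.2

Let $n=n_j$, $\omega=2^{-j}$ and $M=\lfloor\sqrt{\ln n}\rfloor$. Let $\pi_l$, $1\le l\le2^{M-1}$, be the partitions of $\{1,\dots,M\}$ into intervals. The shifts are $y_l=4Ml$. The sites are:

* *sources* $(i,0)$ for $1\le i\le M$, each of mass $k/(8Mn)$, on which $Y$ given $X$ is centered Gaussian with variance $\omega n/k$;
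* *ballasts* $(i,-1)$ for $1\le i\le M$, each of mass $\omega/(8M)$;
* for each $l$ and each interval $J=\{a,\dots,b\}\in\pi_l$, a *center* $(y_l+(a+b)/2,\,1)$ of mass $k/(8n)$ and a *wall* $(y_l+a-1/2,\,1)$ of mass $2k/n$.

The total mass is $\omega/8+O(M2^Mn^{-\alpha})$, which is at most $\omega/2$ for large $n_j$. The source $(i,0)$ and the ballast $(i,-1)$ have the same uniform image under $\Lambda$. On this image,
$$\mathbb E[Y^2|\Lambda X]\le\frac{\omega n}k\cdot\frac{k}{8Mn}\cdot\frac{8M}\omega=1.$$
So the law belongs to $\mathcal P$.

Let $F$ be the event that every source, center and wall contains between half and twice its expected number of observations. By Chernoff's inequality and $k\ge\ln n$,
$$\mathbb P(F^c)\le2Me^{-ck/M}+2M2^Me^{-ck}\to0.$$

Let $\xi_i$ be the sum of the responses observed in the source $(i,0)$. We choose the shift $y_l$ that maximizes
$$\sum_{J\in\pi_l}\Big(\sum_{i\in J}\xi_i\Big)^2,$$
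and denote the maximum by $V_M(\xi)$. Under this shift, the sources and the sites attached to $\pi_l$ have positions in $[1/2,M]$. All other sites are at distance at least $2M$ from this interval.

Assume that $F$ holds, and consider a query in the center of $J=\{a,\dots,b\}\in\pi_l$. The wall of $J$ is at distance $(b-a+1)/2$ and holds at least $k$ observations. The only closer sites are the center itself and the sources indexed by $J$, which together hold at most $k/2$ observations. All other sources are strictly farther than the wall. The estimate at this query is therefore $k^{-1}\sum_{i\in J}\xi_i$, whereas $m=0$. Summing over $J$,
$$L_n\ge\frac{V_M(\xi)}{8nk}\quad\text{on }F.$$

For an i.i.d. standard Gaussian sequence $(\zeta_i)$, Lewko and Lewko [12] proved that $V_M(\zeta)\sim2M\ln\ln M$ almost surely. By Fatou's lemma, $\mathbb EV_M(\zeta)\ge M\ln\ln M$ for large $M$.

Given the predictors, on $F$, the $\xi_i$ are independent centered Gaussian variables with variances at least $\omega n/(16M)$. So $\xi$ is distributed as $\sqrt{\omega n/(16M)}\,\zeta$ plus an independent centered vector. Since $V_M$ is convex, Jensen's inequality gives, for large $n$,
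$$\mathbb EL_n\ge\mathbb P(F)\,\frac{\omega\ln\ln M}{128\,k}\ge\frac{\omega\,\ell_n}{256\,k}.$$

For (a), use the single stage $j=1$ with $n_1=n$. For (b), use all stages, with $n_j$ so large that $\eta_{n_j}\le2^{-j}/256$. ∎

**Remark 5.1.** If ties are broken by index even when $R_A(x)=0$, the worst-case variance term is at least $c\ln(n/k)/k$. To see this, give mass $1/2$ to the uniform law on the segment $[0,1]e_1$, and mass $2^{-j-1}$ to the atom $e_p+2^{-j}e_1$ for each $j\ge1$. Let $Y$ be symmetric and independent of $X$, with $Y^2=K$ with probability $1/K$ and $Y=0$ otherwise, where $K\ge2n$.

Suppose that exactly one response $Y_i$ is nonzero, that $i\ge k$, and that $X_i$ lies on the segment. For each $i\ge k$, this has probability at least $1/(4K)$. In that case choose $\hat\Lambda=\Lambda_\theta$ so that an atom of mass in $(k/(8i),k/(4i)]$ has the same image as $X_i$. Otherwise take $\hat\Lambda=\Lambda$. By Markov's inequality, this atom holds fewer than $k$ earlier observations with probability at least $3/4$, and the squared error on it is then $K/k^2$. Summing over $i$ gives $\mathbb EL_n\ge c\ln(n/k)/k$, while $\mathbb E\|\hat\Lambda-\Lambda\|^2\le n/K$ is arbitrarily small.

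## 6. Proof of Proposition 3.3

Choose increasing $n_j$ with $k(n_j)^2/\ln n_j\le4^{-j}$. Let $\varepsilon$ be symmetric, with $\mathbb P(\varepsilon^2=n_j)=2^{-j}/n_j$ for $j\ge1$ and $\varepsilon=0$ otherwise. Its variance is $1$.

For $n=n_j$, let $I$ be the first index maximizing $|\varepsilon_i|=|Y_i-X_i^{(1)}|$. The pair $(I,\varepsilon_I)$ is independent of the predictors, and
$$\mathbb E\varepsilon_I^2\ge n\big(1-e^{-2^{-j}}\big)\ge2^{-j-1}n.$$

Write $(u,v)=(x^{(1)},x^{(p)})$. Condition on $I$ and on $X_I$, with corresponding coordinates $(u_0,v_0)$, and assume that $|u_0|,|v_0|\le1$. This event has a fixed positive probability. Put $t=(\ln n)/8$ and, for $1\le l\le n^{1/4}$,
$$\theta_l=l\,n^{-3/4},\qquad D_l=\{x:|u-u_0-\theta_l(v-v_0)|\le t/n\}.$$
Then $\mu(D_l)\le t/n$. For $l\ne l'$, every point of $D_l\cap D_{l'}$ satisfies $|v-v_0|\le2tn^{-1/4}$, so
$$\mu(D_l\cap D_{l'})\le2t^2n^{-5/4}=o(1/n).$$
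Let $E_l$ be the event that $D_l$ contains none of the other $n-1$ observations. Uniformly in $l\ne l'$,
$$\mathbb P(E_l)\ge(1+o(1))\,n^{-1/8},\qquad\mathbb P(E_l\cap E_{l'})=(1+o(1))\,\mathbb P(E_l)\mathbb P(E_{l'}).$$
By Chebyshev's inequality, some $E_l$ occurs with probability tending to $1$. Take $\hat\Lambda=\Lambda_{\theta_l}$ for the first such $l$, and $\hat\Lambda=\Lambda$ in all other cases. Then $\|\hat\Lambda-\Lambda\|\le n^{-1/2}$.

Every query in the middle half of the chosen strip has $X_I$ as its nearest neighbor, and this middle half has mass at least $ct/n$. Since $\hat\Lambda$ does not depend on the signs of the $\varepsilon_i$, averaging over the sign of $\varepsilon_I$ gives a squared error of at least $\varepsilon_I^2/k^2$ at almost every such query. Therefore, for large $j$,
$$\mathbb EL_{n}\ge c\,\frac{\ln n}{nk^2}\,\mathbb E\varepsilon_I^2\ge c\,2^{j-1}.\qquad∎$$
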